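# A Short Proof of Social Learning with Increasing Self-Confidence over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Uribe and Jadbabaie on log-linear social learning with decaying weights over uniformly strongly connected graphs. The proof consists of one counting argument and Hoeffding's inequality, and it never shows that the agents reach consensus. It also gives exponential convergence under a weaker condition on the rate of decay. The printed theorem needs a correction: a three-agent example refutes it for weights that oscillate as they decay. Our proof covers every nonincreasing decay sequence and, more generally, every sequence for which the key estimate of the original proof is valid.

## I. INTRODUCTION

In non-Bayesian social learning, agents try to identify an unknown state by repeatedly combining private observations with the beliefs of their neighbors [1], [2]. For the log-linear rule, learning is well understood when the weights on the links are bounded away from zero [3], [4]. Agents with increasing self-confidence fall outside this theory, because the weight they give to a neighbor at time $k$ has order $\lambda_k$, which may vanish.

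DeMarzo, Vayanos and Zwiebel [5] studied such weights for linear averaging. Molavi, Tahbaz-Salehi and Jadbabaie [2] proved learning when $k\lambda_k\to\infty$ and the network is always connected. Uribe and Jadbabaie [6] considered networks that are connected only over blocks of $B$ steps. Their argument writes the weight matrices as expectations of random matrices and imports two estimates on matrix products from [7]. It then establishes ergodicity, takes an absolute probability sequence, analyzes a weighted average of the agents, and bounds their disagreement with an ergodicity coefficient. Later work treats the arithmetic rule on random graphs [8] and heterogeneous rules on a fixed graph [9]. The former also relies on absolute probability sequences, and the latter on the lemmas of [2].

In this paper, we show that these steps can be avoided. Without conflicting hypotheses, no signal favors a wrong hypothesis on average. Hence the limit of the matrix products is irrelevant, and a lower bound on their entries suffices. We obtain that bound by rescaling a column of the product so that its entries can only grow, and counting how long any of them can stay below one.

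Theorem 1 of [6] does not formally require $\{\lambda_k\}$ to be monotone, and we show that it is false without some such requirement. We therefore use a balance condition, which is automatic if $\{\lambda_k\}$ is nonincreasing or if $B=1$. We also show that this condition is equivalent to an estimate that the proof in [6] uses without justification.

Several ingredients come from earlier work. The recursion for log-belief ratios and the use of concentration inequalities are standard [3], [4]. Measuring time by accumulated weight, and bounding products of self-weights by convexity, appear in the consensus results of [10] and [11, Lemma 1]. Following a growing set of influenced agents is also a familiar device; see, e.g., [12]. Our balance condition is a scalar version of the approximate reciprocity of [13]. The contributions here are the removal of the consensus step, the one-pass count in Lemma 2, and the counterexample.

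Section II describes the model and states the theorem. Section III contains its entire proof. Section IV, which that proof does not use, explains why the correction is needed and why it loses nothing. Section V concludes.

***Notation:*** Subscripts denote time and superscripts denote agents. We write $T_{k-1:t}=T_{k-1}\cdots T_t$, which is the identity if $k=t$. The vector $e_j$ is the $j$-th unit vector, $\mathbf 1$ is the all-ones vector, and vector inequalities are entrywise.

## II. PROBLEM FORMULATION AND RESULTS

Let $V=\{1,\dots,n\}$ be the set of agents and $\Theta$ a finite set of hypotheses. At each time $k\ge1$, agent $i$ observes a signal $X^i_k\sim P^i$, where $P^i$ has full support on a finite set. All signals are independent. Under hypothesis $\theta$, agent $i$ models its signal by a distribution $P^i_\theta$ with mass function $p^i_\theta$. Put

$$
\Theta^*=\arg\min_{\theta\in\Theta}\sum_{i=1}^n D_{KL}(P^i\|P^i_\theta),\qquad
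\Theta_i^*=\arg\min_{\theta\in\Theta}D_{KL}(P^i\|P^i_\theta),
$$

and assume $\Theta^*\ne\Theta$. Starting from fixed positive priors, the agents update their beliefs by

$$
\mu^i_{k+1}(\theta)\;\propto\; p^i_\theta(X^i_{k+1})\prod_{j=1}^n\mu^j_k(\theta)^{[T_k]_{ij}} . \tag{1}
$$

They communicate over directed graphs $(V,\mathcal E_k)$, where $(j,i)\in\mathcal E_k$ means that $i$ hears $j$ at time $k$. For a fixed integer $B\ge1$, *block* $r$ is the set of times $\{rB,\dots,(r+1)B-1\}$. The first two assumptions are those of [6].

**Assumption 1.** The union of the graphs in each block is strongly connected, and each $T_k$ is row-stochastic. There are constants $\underline a,\bar a\in(0,1)$ and a sequence $\lambda_k\in(0,1)$ such that, for all $k$ and $i$,

$$
[T_k]_{ij}\ge\underline a\lambda_k\ \ \text{if }(j,i)\in\mathcal E_k,\ j\ne i,
\qquad\qquad \sum_{j\ne i}[T_k]_{ij}\le\bar a\lambda_k .
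$$

**Assumption 2.** $\Theta^*\subseteq\bigcap_{i}\Theta^*_i$.

Theorem 1 of [6] asserts that, under these assumptions, $\mu^i_k(\theta)\to0$ almost surely for all $i\in V$ and $\theta\notin\Theta^*$, provided that

$$
\lim_{r\to\infty}\; r\prod_{k=rB}^{(r+1)B-1}\lambda_k=\infty. \tag{2}
$$

Proposition 3 below shows that a regularity condition is missing from this statement. Let $\ell_r$ be the smallest value of $\lambda_k$ in block $r$.

**Assumption 3.** The sequence $\{\lambda_k\}$ is *balanced*: there is a constant $C$ such that

$$
\sum_{k=uB}^{vB-1}\lambda_k\le C\Big(1+\sum_{r=u}^{v-1}\ell_r\Big)\qquad\text{for all }0\le u<v .
$$

Every nonincreasing sequence is balanced with $C=B$. Indeed, block $u$ contributes at most $B$, and each later block $r$ contributes at most $B\ell_{r-1}$. A sequence is also balanced if its values within each block have uniformly bounded ratios. In particular, every sequence is balanced when $B=1$.

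**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that (2) holds, or merely that*

$$
\liminf_{r\to\infty}\; r\,\ell_r>0. \tag{3}
$$

*Then, for all $i\in V$ and $\theta\notin\Theta^*$, almost surely $\mu^i_k(\theta)\to0$ exponentially fast.*

Condition (2) implies (3), because the product in (2) is at most $\ell_r$. For $\lambda_k=(k+2)^{-p}$, condition (2) requires $p<1/B$, whereas (3) allows $p\le1$ for every $B$. The case $p=1$ also shows that (2) is not necessary for learning, contrary to [6, Corollary 7].

## III. CONSISTENCY OF THE LEARNING RULE

We first show that a fixed fraction of all past signals keeps a fixed weight in the belief of every agent.

**Lemma 2.** *Under Assumptions 1 and 3 and condition (3), there are $\gamma,\rho\in(0,1)$ such that, for all large $k$ and all $t\le\rho k$, every entry of $T_{k-1:t}$ is at least $\gamma$.*

*Proof.* Let $M=2n/\underline a$, and take $b>0$ with $\ell_r\ge b/r$ for large $r$. The sum of $\ell_r$ over the blocks contained in $[\rho k,k)$ is at least $b\log(1/\rho)-o(1)$. Fix $\rho$ so that this exceeds $M$ for all large $k$.

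Given such a $k$ and $t\le\rho k$, let $u=\lceil t/B\rceil$, and let $v$ be least with $\sum_{r=u}^{v-1}\ell_r\ge M$. Then $vB\le k$. The sum is below $M+1$, so Assumption 3 gives

$$
\lambda_t+\dots+\lambda_{vB-1}\le K:=B+C(M+2). \tag{4}
$$

Fix $j$ and rescale the $j$-th column of the product:

$$
y_s=(1-\bar a)^{-(\lambda_t+\dots+\lambda_{s-1})}\;T_{s-1:t}\,e_j,\qquad s\ge t .
$$

By convexity, $[T_s]_{ii}\ge1-\bar a\lambda_s\ge(1-\bar a)^{\lambda_s}$. Hence

$$
y^i_{s+1}\ge y^i_s+\sum_{h\ne i}[T_s]_{ih}\,y^h_s . \tag{5}
$$

In particular, every coordinate of $y_s$ is nondecreasing in $s$, and $y^j_s\ge1$.

We claim that $y_{vB}\ge\mathbf 1$. Otherwise, for each $u\le r<v$, the set $\{i:y^i_{rB}\ge1\}$ is neither empty nor all of $V$, so some edge leaves it during block $r$. By (5), the coordinate of the agent receiving that edge grows by at least $\underline a\ell_r$ in the block. Charge $\underline a\ell_r$ to this agent.

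An agent's coordinate is still below $1$ when the block of its last charge begins, so its earlier charges total less than $1$. Its last charge is also less than $1$. Summing over the agents gives $\underline a\sum_{r=u}^{v-1}\ell_r<2n$, which contradicts the choice of $v$.

The claim and (4) give $T_{vB-1:t}\,e_j\ge\gamma\mathbf 1$ with $\gamma=(1-\bar a)^K$. Multiplying on the left by the row-stochastic matrix $T_{k-1:vB}$ preserves this inequality. ∎

We now need only Hoeffding's inequality [14]: if $Z_1,\dots,Z_k$ are independent and take values in $[-c,c]$, then for every $\varepsilon>0$,

$$
P\Big(\sum_{t=1}^k(Z_t-\mathbb EZ_t)\ge\varepsilon k\Big)\le e^{-\varepsilon^2k/(2c^2)} .
$$

*Proof of Theorem 1.* Fix $i\in V$, $\theta\notin\Theta^*$ and $\theta^*\in\Theta^*$. The total divergence of $\theta^*$ is smaller than that of $\theta$, hence finite. So all likelihoods and beliefs at $\theta^*$ are positive.

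If $p^j_\theta(x)=0$ for some $j$ and $x$, then agent $j$ almost surely observes $x$, and its belief in $\theta$ becomes zero. By (1), a zero belief persists and is passed along every edge, so it reaches all agents in finite time. We may therefore assume that

$$
\varphi^j_k=\log\frac{\mu^j_k(\theta)}{\mu^j_k(\theta^*)},\qquad
L^j_k=\log\frac{p^j_\theta(X^j_k)}{p^j_{\theta^*}(X^j_k)}
$$

are finite, with $|L^j_k|\le c$ for some constant $c>0$.

Rule (1) reads $\varphi_{k+1}=T_k\varphi_k+L_{k+1}$. Thus, for each fixed $k$,

$$
\varphi^i_k\le\|\varphi_0\|_\infty+\sum_{t=1}^kZ_t,\qquad Z_t=\sum_{j=1}^n[T_{k-1:t}]_{ij}L^j_t,
$$

where the $Z_t$ are independent and lie in $[-c,c]$. Moreover,

$$
-\mathbb E L^j_t=d^j:=D_{KL}(P^j\|P^j_\theta)-D_{KL}(P^j\|P^j_{\theta^*}).
$$

Each $d^j$ is nonnegative by Assumption 2, and $D=\sum_jd^j$ is positive because $\theta\notin\Theta^*$. Therefore $\mathbb EZ_t\le0$ for all $t$. For large $k$, Lemma 2 gives $\mathbb EZ_t\le-\gamma D$ whenever $t\le\rho k$. By Hoeffding's inequality with $\varepsilon=\gamma D\rho/2$, the bound

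$$
\varphi^i_k\le\|\varphi_0\|_\infty-\gamma D\lfloor\rho k\rfloor+\tfrac12\gamma D\rho k \tag{6}
$$

fails with probability at most $e^{-\varepsilon^2k/(2c^2)}$. These probabilities are summable, so almost surely (6) holds for all large $k$. Since $\mu^i_k(\theta)\le e^{\varphi^i_k}$, the theorem follows. ∎

## IV. CONVERSE RESULTS ON THE BALANCE CONDITION

We first show that Assumption 3 cannot be dropped, even if $\lambda_k\to0$ and all models are correctly specified.

**Proposition 3.** *There is an instance with $n=3$, $B=2$, uniform priors and $\lambda_k\to0$ that satisfies Assumptions 1 and 2 and condition (2), but in which some $\theta\notin\Theta^*$ has $\mu^3_k(\theta)\ge1/(1+2^{12})$ for every $k$ and every realization of the signals.*

*Proof.* Let $\Theta=\{\theta^*,\theta\}$. Take $P^1=P^1_{\theta^*}=\mathrm{Bernoulli}(2/3)$ and $P^1_\theta=\mathrm{Bernoulli}(1/3)$. For agents $2$ and $3$, let all distributions be $\mathrm{Bernoulli}(1/2)$. Then Assumption 2 holds, $|L^1_t|=\log2$, and $L^2_t=L^3_t=0$.

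Set $\lambda_{2r}=(r+2)^{-1/8}$ and $\lambda_{2r+1}=(r+2)^{-3/4}$. Then $r\lambda_{2r}\lambda_{2r+1}\sim r^{1/8}$, so (2) holds. With $\alpha_r=\lambda_{2r}/2$ and $\beta_r=\lambda_{2r+1}/2$, let

$$
T_{2r}=\begin{pmatrix}1-\alpha_r&0&\alpha_r\\0&1-\alpha_r&\alpha_r\\0&0&1\end{pmatrix},\qquad
T_{2r+1}=\begin{pmatrix}1&0&0\\ \beta_r&1-\beta_r&0\\0&\beta_r&1-\beta_r\end{pmatrix}.
$$

Every block contains the cycle $1\to2\to3\to1$, and Assumption 1 holds with $\underline a=\bar a=1/2$.

Fix an even $k$, and let $w_t$ be the third row of $T_{k-1:t}$. Thus $w_k=(0,0,1)$ and $w_t=w_{t+1}T_t$. Put $q_r=\beta_r/\alpha_r=(r+2)^{-5/8}$. We show by backward induction that

$$
w^1_{2r}\le q_r^2,\qquad w^2_{2r}\le q_r .
$$

This is clear for $2r=k$. If it holds for $r+1$, then $q_{r+1}\le q_r$ gives

$$
\begin{aligned}
w^1_{2r+1}&=w^1_{2r+2}+\beta_rw^2_{2r+2}\le(1+\alpha_r)q_r^2,\\
w^2_{2r+1}&\le w^2_{2r+2}+\beta_r\le(1+\alpha_r)q_r .
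\end{aligned}
$$

Multiplication by $T_{2r}$ scales both coordinates by $1-\alpha_r$, which completes the induction. Consequently,

$$
|\varphi^3_k|\le(\log 2)\sum_{t=1}^kw^1_t\le(3\log2)\sum_{r\ge0}(r+2)^{-5/4}\le12\log2 .
$$

Agent $3$ hears nobody at even times, so $\varphi^3_{k+1}=\varphi^3_k$. Hence the odds of $\theta$ for agent $3$ never fall below $2^{-12}$. ∎

The example exposes a specific step in [6]. An *absolute probability sequence* for $\{T_k\}$ is a sequence of stochastic vectors with $\phi_k^\top=\phi_{k+1}^\top T_k$. By a theorem of Kolmogorov, every sequence of row-stochastic matrices has one; see [13]. Equation (9) of [6] uses the estimate

$$
\phi_k\ge\delta\mathbf 1\quad\text{for all }k,\text{ for some }\delta>0 . \tag{7}
$$

It is quoted from a lemma on matrices whose positive entries are bounded below, and that lemma does not apply to $\{T_k\}$. The next result shows that Assumption 3 is exactly what (7) requires. It is an instance of [13, Theorem 1], and we give a direct proof.

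**Proposition 4.** *Fix $B$ and a sequence $\{\lambda_k\}$ satisfying (3). The sequence is balanced if and only if every $\{T_k\}$ satisfying Assumption 1 with this sequence has an absolute probability sequence satisfying (7).*

*Proof.* If $\{\lambda_k\}$ is balanced, Lemma 2 with $k$ large gives $\phi_t^\top=\phi_k^\top T_{k-1:t}\ge\gamma\mathbf 1^\top$.

Conversely, take two agents. Let $[T_k]_{12}=\lambda_k/2$ at all times. Let $[T_k]_{21}=\ell_r/2$ at one time in each block $r$ at which $\lambda_k=\ell_r$, and let $[T_k]_{21}=0$ otherwise. Assumption 1 holds, and (7) gives

$$
\tfrac12\delta\lambda_k\le\tfrac12\lambda_k\phi^1_{k+1}=\phi^1_{k+1}-\phi^1_k+\phi^2_{k+1}[T_k]_{21}.
$$

Summing over $uB\le k<vB$ yields Assumption 3 with $C=2/\delta$. ∎

A particular network may satisfy (7) even though $\{\lambda_k\}$ is not balanced, for example if its weights are doubly stochastic. For completeness we cover this case too, using the quadratic comparison function of Touri and Nedić [12].

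**Proposition 5.** *Theorem 1 remains true if Assumption 3 is replaced by the existence of an absolute probability sequence satisfying (7).*

*Proof.* It suffices to obtain the conclusion of Lemma 2 with $\gamma=\delta/2$. Let $x_s=T_{s-1:t}e_j$, and suppose that $\min_ix^i_k<\delta/2$. The least coordinate of $x_s$ is nondecreasing in $s$, and $\phi_s^\top x_s=\phi^j_t\ge\delta$. So, for each $t\le s\le k$, two coordinates of $x_s$ differ by at least $\delta/2$. The quantity $W_s=\sum_i\phi^i_s(x^i_s)^2\in[0,1]$ satisfies

$$
W_s-W_{s+1}=\sum_{i,h}\phi^i_{s+1}[T_s]_{ih}\,(x^h_s-x^i_{s+1})^2 .
$$

Take a block $r$ contained in $[t,k)$. For each time $s$ in it, link $(h,s)$ to $(i,s+1)$ if $h=i$ or $(h,i)\in\mathcal E_s$. The resulting undirected graph on $n(B+1)$ vertices is connected, so $x$ changes by at least $\delta/(2n(B+1))$ across some link. Every link has $[T_s]_{ih}\ge\min\{\underline a,1-\bar a\}\,\ell_r$.

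Hence $W$ drops by at least $\kappa\ell_r$ over the block, where $\kappa>0$ depends only on $n,B,\underline a,\bar a,\delta$. The sum of $\ell_r$ over these blocks is therefore at most $1/\kappa$. As in the first paragraph of the proof of Lemma 2, condition (3) rules this out when $\rho$ is small, $k$ is large and $t\le\rho k$. ∎

## V. CONCLUSIONS AND FUTURE WORK

Without conflicting hypotheses, social learning with increasing self-confidence follows from an entrywise lower bound on products of weight matrices, and that bound follows from a short count. The argument gives exponential convergence and allows weights of order $1/k$ for every block length. The statement in [6] fails for some oscillating weights, but it holds whenever the estimate (7) used in its proof does.

Two questions remain. The exponent $\gamma\rho D$ is exponentially small in $n$, and it would be useful to identify networks on which it can be made polynomial. Also, our argument uses the sign of each $d^j$. We do not know whether an equally short proof exists for the modified rule that [6] considers for conflicting hypotheses.
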